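# STATISTICAL INDEPENDENCE OF EXPONENTIAL POLYNOMIALS AND UNIQUENESS OF THE DECOMPOSITION IN RANK-$(L_r,L_r,1)$ TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when exponential polynomials whose largest poles lie on the unit circle are statistically independent with respect to time averages. For finite sums of undamped exponentials whose poles generate no nontrivial root of unity, independence holds iff the groups generated by the poles of the individual signals form a direct product. This is the converse of a classical theorem of Kac and Steinhaus. Independent zero-mean sources of this kind have no common pole, so that a decomposition in rank-$(L_r,L_r,1)$ terms separates them exactly whenever the mixing vectors are nonzero and pairwise nonproportional. Roots of unity produce exceptions, which we classify. The main tool is a new theorem on Laurent polynomials with arbitrary complex coefficients: if the origin lies in the relative interior of the Newton polytope, then the constant terms of the powers determine the dimension of the polytope.

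**Key words.** blind signal separation, independent component analysis, exponential polynomial, block term decomposition, Hankel matrix, Laurent polynomial, constant term

**AMS subject classifications.** 15A69, 42A05, 60E05, 14D07, 94A12

## 1. Introduction

Section 1.1 fixes the terminology. Section 1.2 recalls how exponentials are separated by a tensor decomposition. Section 1.3 states our question and relates the answer to earlier work.

### 1.1. Preliminaries

**1.1.1. Notation.** We write $\mathbf a$, $\mathbf A$, $\mathcal A$ for vectors, matrices, and tensors, and $\circ$ for the outer product. Multi-indices are used in the usual way, as in $x^\alpha=x_1^{\alpha_1}\cdots x_d^{\alpha_d}$. The constant term of a Laurent polynomial $f$ is $\langle f\rangle$. It equals the mean of $f$ over the torus $\mathbb T^d=\{x:|x_1|=\dots=|x_d|=1\}$. If a holomorphic form of top degree is locally $\alpha=a\,dw_1\wedge\dots\wedge dw_k$, then $|\alpha|^2$ denotes $|a|^2$ times Lebesgue measure (counting measure if $k=0$). The letter $C$ stands for positive constants that may change from line to line.

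**1.1.2. Basic definitions.**

**Definition 1.1.** An *exponential polynomial* is a signal
$$s(n)=\sum_{l=1}^{F}p_l(n)z_l^n,\qquad n=0,1,2,\dots,$$
with nonzero polynomials $p_l$ and distinct nonzero *poles* $z_l$. It is *undamped* if all $p_l$ are constant and all $|z_l|=1$. The multiplicative group $\Gamma(s)$ generated by the poles is the *pole group* of $s$.

The time average $\mathrm E[s]=\lim_{N\to\infty}N^{-1}\sum_{n<N}s(n)$ of an undamped signal is its coefficient at the pole $1$. Undamped signals are bounded, and their products and conjugates are undamped. Hence the empirical distribution of the vectors $(s_1(n),\dots,s_R(n))$, $n<N$, converges to a compactly supported measure, which is determined by its moments. We call it the *joint distribution*.

**Definition 1.2.** Undamped signals are *independent* if their joint distribution is the product of their individual distributions.

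This is the hypothesis of independent component analysis (ICA) [4], with expectations computed as time averages. Section 4 extends it to damped terms and polynomial amplitudes.

**Definition 1.3.** Undamped signals $s_1,\dots,s_R$ are *nonresonant* if the group $\Gamma=\Gamma(s_1)\cdots\Gamma(s_R)$ contains no root of unity other than $1$. Their pole groups *form a direct product* if $z_1\cdots z_R=1$ with $z_r\in\Gamma(s_r)$ implies $z_1=\dots=z_R=1$.

Given sums of continuous-time sinusoids, sampling yields nonresonant signals for all but countably many sampling periods.

### 1.2. Basic uniqueness results

Let undamped sources $s_r$ with $L_r\geqslant1$ poles be observed through
$$\mathbf y(n)=\sum_{r=1}^R\mathbf m_r s_r(n)\in\mathbb C^K,\qquad 0\leqslant n<N.$$
De Lathauwer [5] arranges each channel in an $I\times J$ Hankel matrix, where $I+J-1=N$. Together these matrices form the tensor
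$$\mathcal Y=\sum_{r=1}^R\mathbf H_r\circ\mathbf m_r, \tag{1.1}$$
where $\mathbf H_r$ is the Hankel matrix of $s_r$. An undamped signal with $L\leqslant\min(I,J)$ poles has a Hankel matrix of rank $L$. Thus (1.1) is a decomposition in rank-$(L_r,L_r,1)$ terms. It is *essentially unique* if its terms are determined up to their order.

**Theorem 1.4** ([5, Theorems 2.4 and 4.1]). *Let $I,J\geqslant\sum_rL_r$.*

(a) *If no two sources have a common pole and the $\mathbf m_r$ are nonzero and pairwise nonproportional, then (1.1) is essentially unique. It can be computed from a generalized eigenvalue decomposition (GEVD).*

(b) *If the $\mathbf m_r$ are linearly independent, then (1.1) is essentially unique iff*

(C1) $\operatorname{rank}\big(\sum_r w_r\mathbf H_r\big)>\max\{L_r:w_r\neq0\}$ *for all $\mathbf w$ with two or more nonzero entries.*

Further uniqueness results, some of which allow common poles, are given in [7, 8, 11].

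### 1.3. Goals and organization

In [5] the tensor method is presented as a deterministic alternative to ICA. Both methods can be applied to the same signals, so one may ask how their hypotheses are related. *When are exponential polynomials independent? Can independent sources share poles, so that ICA identifies them while the tensor decomposition does not?*

One direction is classical. Kac and Steinhaus showed that sinusoids with rationally independent frequencies are independent [13, Chapter 3], and their argument applies whenever the pole groups form a direct product. It is also known that fourth-order ICA can separate individual sinusoids and trends [10, 15]. The converse is more delicate, because the contributions of different poles to a moment can cancel. It fails for infinite sums: a Peano curve yields independent continuous functions with the same period [17]. It also fails if only moments up to a fixed order are used (Theorem 6.2). The analogous question for polynomials in Gaussian variables is the unlinking problem of Kagan, Linnik, and Rao [14]. We know of no earlier converse for sums of sinusoids.

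We prove that nonresonant undamped signals are independent only if their pole groups form a direct product (Theorem 3.1). For real nonconstant sources of this kind, independence therefore implies (C1) (Theorem 5.1). Theorems 3.2 and 4.1 extend the classification to all exponential polynomials whose largest poles have modulus one.

The proofs rest on Theorem 2.2, which concerns the sequence $\langle f^k\rangle$ of a Laurent polynomial $f$. The closest earlier result is that of Duistermaat and van der Kallen [9]: if $\langle f^k\rangle=0$ for all $k\geqslant1$, then the Newton polytope of $f$ does not contain the origin. For polytopes that contain the origin in their relative interior, this distinguishes dimension zero from positive dimension. We distinguish all positive dimensions from one another. For positive coefficients this follows from the local limit theorem for random walks, but we must allow arbitrary signs and phases. Coates, Kasprzyk, and Veneziale [3] ask the corresponding question for quantum periods of Fano varieties, and answer it for weighted projective spaces and toric varieties of Picard rank two. The polytope itself is not determined by the sequence [1].

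Section 2 contains the results on Laurent polynomials. Section 3 treats undamped signals and section 4 exponential polynomials. Section 5 draws the consequences for blind separation. Section 6 considers cumulants of finite order, and section 7 concludes.

## 2. Constant terms of powers of a Laurent polynomial

Section 2.1 states the dimension theorem and section 2.2 proves it. Section 2.3 shows that distinct sequences of constant terms are linearly independent.

### 2.1. Definition and main result

**Definition 2.1.** The *dimension* $\dim f$ of a Laurent polynomial $f$ is the rank of the lattice generated by its exponents. We call $f$ *centered* if it is nonconstant and the origin lies in the relative interior of its Newton polytope, the convex hull of its exponents.

If $f$ is real on the torus, then its set of exponents is symmetric about the origin. Such an $f$ is centered unless it is constant.

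**Theorem 2.2.** *Let $f$ and $f'$ be centered Laurent polynomials with complex coefficients, possibly in different numbers of variables. If $\langle f^k\rangle=\langle f'^k\rangle$ for all $k\geqslant1$, then $\dim f=\dim f'$.*

### 2.2. Determination of the dimension

As in [9], we study the function
$$G(\lambda)=\sum_{k\geqslant0}\langle f^k\rangle\lambda^{-k-1}$$
by means of a compactification of $(\mathbb C^*)^d$. That the dimension should appear as a power of a logarithm at infinity is suggested by the maximally unipotent monodromy familiar from mirror symmetry. We detect this power by two elementary estimates, which need no nondegeneracy of $f$.

Choosing a basis of the exponent lattice does not change $\langle f^k\rangle$. We may therefore assume that $f$ has $d=\dim f\geqslant 1$ variables and that the origin is interior to its Newton polytope. Choose a primitive integer linear form that takes distinct values on the exponents. After a monomial change of variables, this form is the degree in the first variable. With $x=(t,y)$ and $y=(y_1,\dots,y_\nu)$, $\nu=d-1$, we then have
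$$f=c\,t^ay^\beta+\text{terms of lower degree in }t,\qquad c\neq0,\quad a\geqslant1. \tag{2.1}$$
Put $dy/y=\bigwedge_i dy_i/y_i$ and $\Omega=(dt/t)\wedge(dy/y)$.

**Lemma 2.3.** *As $T\to\infty$, we have $\int_{|f|\leqslant T}|\Omega|^2=O((\log T)^d)$.*

*Proof.* Let $\|p\|$ be the largest modulus of a coefficient of $p$. We first show that, for all nonzero $p$ with exponents in a fixed finite set,
$$\operatorname{meas}\{x\in\mathbb T^d:|p(x)|\leqslant\varepsilon\|p\|\}\leqslant C\varepsilon^\eta \qquad(\varepsilon>0), \tag{2.2}$$
where $C,\eta>0$ depend only on that set.

For $d=1$ we may take $p=c_0\prod_l(x-a_l)$ of degree at most $D$. Let $b_l=a_l$ if $|a_l|\leqslant1$, and $b_l=1/\bar a_l$ otherwise. On the unit circle,
$$|p(x)|=|c_0|\prod_l\max(1,|a_l|)\prod_l|x-b_l|\geqslant2^{-D}\|p\|\prod_l|x-b_l|.$$
If $\varepsilon<2^{-D}$ and $|p(x)|\leqslant\varepsilon\|p\|$, then $x$ lies within $2\varepsilon^{1/D}$ of some $b_l$. This gives (2.2).

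For $d>1$, write $p=\sum_kp_k(y)t^k$ and choose $k$ with $\|p_k\|=\|p\|$. If $|p(t,y)|\leqslant\varepsilon\|p\|$, then $|p_k(y)|\leqslant\varepsilon^{1/2}\|p_k\|$ or $|p(t,y)|\leqslant\varepsilon^{1/2}\|p(\cdot,y)\|$. Induction and Fubini's theorem prove (2.2).

In the coordinates $x_i=e^{u_i+\mathrm i\theta_i}$ we have $|\Omega|^2=du\,d\theta$. Since the origin is an interior point, there is a $\delta>0$ such that $\max_\alpha\alpha\cdot u\geqslant\delta|u|$, where $\alpha$ runs over the exponents of $f$. For fixed $u$, the trigonometric polynomial $f(e^{u+\mathrm i\theta})$ thus has a coefficient of modulus at least $C^{-1}e^{\delta|u|}$. By (2.2), the integral is at most
$$C\int_{\mathbb R^d}\min\{1,(Te^{-\delta|u|})^\eta\}\,du=O((\log T)^d).\qquad∎$$

By resolution of singularities [12], $(\mathbb C^*)^d$ is a dense open subset of a smooth projective variety $X$ on which $f$ extends to a morphism $X\to\mathbb P^1$. Let $U\subset\mathbb C$ be the complement of a finite set that contains all finite critical values. The fibers $X_\lambda$, $\lambda\in U$, are smooth and projective of dimension $\nu$. They need not be connected. Fix an ample class on $X$, and let $V_\lambda$ be the primitive part of $H^\nu(X_\lambda,\mathbb C)$. We use the following standard facts [18].

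- The spaces $V_\lambda$ form a flat vector bundle $V$ on $U$.
- We have $V=\bigoplus_kV^k$, where $V^k$ consists of the classes of type $(\nu-k,k)$ and is zero unless $0\leqslant k\leqslant\nu$. The fiber $V^0_\lambda$ is the space of holomorphic $\nu$-forms on $X_\lambda$.
- There is a flat Hermitian form $[\cdot,\cdot]$ for which the $V^k$ are orthogonal, and $(-1)^k[\cdot,\cdot]$ is positive definite on $V^k$. The sum of these positive forms is the Hodge inner product $(\cdot,\cdot)$. We normalize it so that $\|\alpha\|^2=\int_{X_\lambda}|\alpha|^2$ for $\alpha\in V^0_\lambda$.

By Lemma 2.3, $\Omega$ is locally square integrable on $f^{-1}(\mathbb C)\subset X$. It therefore extends holomorphically to this set. The equation $\Omega=df\wedge\omega$ defines a holomorphic $\nu$-form $\omega_\lambda$ on each $X_\lambda$, and $\omega$ is a holomorphic section of $V$ with values in $V^0$. With $dA$ denoting area, Fubini's theorem gives
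$$\int_{\lambda\in U,\ |\lambda|\leqslant T}\|\omega_\lambda\|^2\,dA(\lambda)=O((\log T)^d). \tag{2.3}$$

**Lemma 2.4.** *For large $\rho$ there is a flat linear functional $\gamma$ on $V$ over $\{|\lambda|>\rho\}$ such that $\gamma(\omega_\lambda)=G(\lambda)$ and*
$$|\gamma(\alpha)|^2(\log|\lambda|)^{d-1}\leqslant C\|\alpha\|^2\qquad\text{for all }\alpha\in V^0_\lambda. \tag{2.4}$$

*Proof.* Put $\delta=1/(2a+2)$ and
$$B_\lambda=\{y:\ \big|\log|y_i|\big|<\varepsilon\log|\lambda|,\ 1\leqslant i\leqslant\nu\}.$$
Here $\varepsilon>0$ is so small that every monomial in $y$ occurring in $f$ has modulus between $|\lambda|^{-\delta}$ and $|\lambda|^\delta$ on $B_\lambda$.

Let $|\lambda|$ be large and $y\in B_\lambda$. On the circle $|t|=1$ we have $|f|\leqslant C|\lambda|^\delta<|\lambda|$. By (2.1) and the argument principle, $f(t,y)=\lambda$ has exactly $a$ roots with $|t|>1$. At such a root $|\lambda|\leqslant C|\lambda|^\delta|t|^a$. Since $2\delta<(1-\delta)/a$, it follows that
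$$t\,\partial_tf=ac\,t^ay^\beta\big(1+O(|\lambda|^{2\delta}/|t|)\big)\neq0.$$
The roots thus form an open subset $X_\lambda^+\subset X_\lambda$, which is an unramified $a$-sheeted covering of $B_\lambda$. Its part above $\mathbb T^\nu$ is a compact $\nu$-cycle that varies continuously with $\lambda$. Let $\gamma$ be $(2\pi\mathrm i)^{-\nu}$ times integration over this cycle. Then $\gamma$ is flat.

Let $\alpha\in V_\lambda^0$, and write $\alpha=g\,dy/y$ on $X_\lambda^+$. Let $h(y)$ be the sum of $g$ over the $a$ points above $y$. The function $h$ is holomorphic on $B_\lambda$, and $\gamma(\alpha)$ is its constant Laurent coefficient. This is the mean of $h$ over each of the tori $|y_i|=\text{const}$ in $B_\lambda$. The Cauchy–Schwarz inequality yields
$$\|\alpha\|^2\geqslant\int_{X_\lambda^+}|\alpha|^2\geqslant\frac1a\int_{B_\lambda}|h|^2\,|dy/y|^2\geqslant\frac1a(4\pi\varepsilon\log|\lambda|)^\nu|\gamma(\alpha)|^2.$$

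For $\alpha=\omega_\lambda$ we have $g=1/(t\,\partial_tf)$. The residue theorem, applied outside the unit circle, gives
$$h(y)=\frac1{2\pi\mathrm i}\oint_{|t|=1}\frac{dt}{t\,(\lambda-f(t,y))}.$$
Hence $\gamma(\omega_\lambda)$ is the mean of $1/(\lambda-f)$ over $\mathbb T^d$, which is $G(\lambda)$. ∎

We carry out the same construction for $f'$ and mark the resulting objects with a prime. We can use the same $U$ and $\rho$ for both polynomials. The comparison of $V$ and $V'$ relies on two theorems of Deligne: semisimplicity of monodromy, and the theorem of the fixed part, applied to $\operatorname{Hom}(V',V)$.

**Theorem 2.5** ([6, section 4], [16, Theorems 7.22 and 7.25]).

(a) *The monodromy representations of $V$ and $V'$ are completely reducible.*

(b) *Let $\Psi:V'\to V$ be a flat homomorphism defined on all of $U$. Write $\Psi=\sum_k\Psi_k$, where $\Psi_k$ maps $V'^{\,l}$ to $V^{l+k}$ for all $l$. Then every $\Psi_k$ is flat.*

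Let $W\subset V$ and $W'\subset V'$ be the smallest flat subbundles that contain the sections $\omega$ and $\omega'$, respectively.

**Lemma 2.6.** *If $\Psi:W'\to W$ is a flat homomorphism on $U$, then $\Psi\omega'$ takes its values in $V^0$, and $\|\Psi\omega'\|\leqslant C\|\omega'\|$ throughout $U$.*

*Proof.* By Theorem 2.5(a) we can extend $\Psi$ to $V'$, setting it equal to zero on a flat complement of $W'$. Its components $\Psi_k$ are flat by Theorem 2.5(b). The adjoint $\Psi_k^*$ for the Hodge inner products is $(-1)^k$ times the adjoint for the flat Hermitian forms. So $\Psi_k^*$ is flat as well, and $\operatorname{tr}(\Psi_k^*\Psi_k)$ is constant on $U$. This proves the inequality.

Let $k>0$. The section $\Psi_k^*\omega$ lies in $V'^{\,-k}=0$. The kernel of $\Psi_k^*$ is a flat subbundle, and hence contains $W$. In particular it contains $\Psi\omega'$. Since $\Psi_k\omega'$ is the component of $\Psi\omega'$ in $V^k$, we obtain
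$$\|\Psi_k\omega'\|^2=(\Psi_k\omega',\Psi\omega')=(\omega',\Psi_k^*\Psi\omega')=0.\qquad∎$$

*Proof of Theorem 2.2.* Let $\widetilde W\subset W\oplus W'$ be the smallest flat subbundle that contains $(\omega,\omega')$. On the universal cover of $U$, this section becomes a holomorphic map into a fixed vector space. The span of its values is invariant under monodromy, and is therefore the fiber of $\widetilde W$. By the identity theorem, the values on any small disk have the same span.

By hypothesis $G=G'$, so $\gamma(\omega)=\gamma'(\omega')$. It follows that
$$\gamma(\alpha)=\gamma'(\alpha')\qquad\text{for all }(\alpha,\alpha')\in\widetilde W_\lambda,\quad|\lambda|>\rho. \tag{2.5}$$

The projection $\widetilde W\to W'$ is onto, because its image is flat and contains $\omega'$. By Theorem 2.5(a) it has a flat right inverse $\alpha'\mapsto(\Psi\alpha',\alpha')$, with $\Psi:W'\to W$. Equation (2.5) gives $\gamma(\Psi\omega')=G$. By Lemma 2.6 we may apply (2.4) to $\Psi\omega'$, and we find
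$$|G(\lambda)|^2(\log|\lambda|)^{d-1}\leqslant C\|\omega'_\lambda\|^2.$$
Integrate over $2\rho<|\lambda|<T$. Since $G(\lambda)\sim1/\lambda$, the left side grows like $(\log T)^d$. The right side is $O((\log T)^{d'})$ by (2.3). Hence $d\leqslant d'$, and by symmetry $d=d'$. ∎

### 2.3. Linear independence

For a tuple $\mathbf f=(f_1,\dots,f_P)$ of Laurent polynomials, the numbers $\langle\mathbf f^a\rangle$, $a\in\mathbb N^P$, form its *moment sequence*. The next lemma adapts a well-known congruence to complex coefficients; see [2, Lemma 3.1].

**Lemma 2.7.** *Let finitely many $P$-tuples $\mathbf f$, a multi-index $a$, and finitely many complex numbers, among them $e\neq0$, be given. There is a subring of $\mathbb C$ containing these numbers and all coefficients, with a homomorphism $\varphi$ onto a finite field $\mathbb F_q$, such that $\varphi(e)\neq0$ and*
$$\varphi(\langle\mathbf f^{a+qb}\rangle)=\varphi(\langle\mathbf f^a\rangle\langle\mathbf f^b\rangle)$$
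*for all the given tuples and all $b\in\mathbb N^P$.*

*Proof.* Let the integer $B\geqslant1$ bound the moduli of the entries of all exponents in the $\mathbf f^a$. Take the ring generated by the given numbers, the coefficients, $1/e$, and $1/B!$. Its quotient by a maximal ideal is a field that is finitely generated as a ring, hence finite. The characteristic exceeds $B$. Over this field $\mathbf f^{a+qb}(x)=\mathbf f^a(x)\,\mathbf f^b(x_1^q,\dots,x_d^q)$. No nonzero exponent of $\mathbf f^a$ is divisible by $q$, so the constant term factors. ∎

**Theorem 2.8.** *Distinct moment sequences of $P$-tuples of Laurent polynomials are linearly independent over $\mathbb C$.*

*Proof.* We follow Artin's proof of the independence of characters. Let $\sum_{j=1}^Jc_ju_j=0$ be a shortest nontrivial relation between distinct moment sequences. Since $u_j(0)=1$, we have $J\geqslant2$.

Suppose that $e=\sum_jc_ju_j(a)u_j(b)\neq0$ for some $a,b$. Lemma 2.7 gives $\varphi(e)=\varphi\big(\sum_jc_ju_j(a+qb)\big)=0$, a contradiction. Hence $\sum_jc_ju_j(a)\,u_j=0$ for every $a$. Choose $a$ with $u_1(a)\neq u_2(a)$. Then $\sum_{j\geqslant2}c_j(u_j(a)-u_1(a))u_j=0$ is a shorter nontrivial relation. ∎

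On the torus, the conjugate of a Laurent polynomial is again a Laurent polynomial. Applying Theorem 2.8 to $(f_1,\dots,f_R,\bar f_1,\dots,\bar f_R)$, we see that distinct joint distributions of $R$-tuples of Laurent polynomials on tori are linearly independent as measures.

## 3. Linear combinations of undamped exponentials

Section 3.1 translates signals into Laurent polynomials. Section 3.2 characterizes independence in the nonresonant case. Section 3.3 admits roots of unity.

### 3.1. Source model

Let $s_1,\dots,s_R$ be undamped and nonresonant. The group $\Gamma$ is finitely generated and torsion-free, so it has a basis $\zeta_1,\dots,\zeta_d$. Every undamped signal with poles in $\Gamma$ has a unique representation
$$s(n)=f(\zeta_1^n,\dots,\zeta_d^n) \tag{3.1}$$
with a Laurent polynomial $f$. This representation respects products and conjugation, and
$$\mathrm E[s]=\langle f\rangle,\qquad\operatorname{rank}\Gamma(s)=\dim f.$$
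In particular, the signals have the same joint distribution as their Laurent polynomials have on $\mathbb T^d$.

### 3.2. Independence

**Theorem 3.1.** *For nonresonant undamped signals $s_1,\dots,s_R$, real or complex, the following statements are equivalent.*

(i) *The signals are independent.*

(ii) *For some nonzero $w_1,\dots,w_R\in\mathbb C$, the distribution of $\sum_rw_rs_r$ is the convolution of the distributions of the $w_rs_r$.*

(iii) *The pole groups $\Gamma(s_1),\dots,\Gamma(s_R)$ form a direct product.*

(iv) *For every $\tau\geqslant0$, the $R$ vector signals $(s_r(n),s_r(n+1),\dots,s_r(n+\tau))$ are independent.*

*In particular, independent nonresonant signals have no common pole other than $1$.*

*Proof.* The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are clear.

Assume (iii), and let $v_r$ be a product of shifts of $s_r$ and $\bar s_r$. The poles of $v_r$ lie in $\Gamma(s_r)$. A product of poles of $v_1,\dots,v_R$ equals $1$ only if all its factors do, so $\mathrm E[v_1\cdots v_R]=\prod_r\mathrm E[v_r]$. This proves (iv).

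Assume (ii). For $c\in\mathbb C$ outside finitely many real lines, every pole of $s_r$ is a pole of the real signal $\operatorname{Re}(cw_rs_r)$. This signal then has pole group $\Gamma(s_r)$. Let $f_r$ represent it as in (3.1), and put
$$f=\sum_rf_r(x),\qquad F=\sum_rf_r(x^{(r)}),$$
where $x^{(1)},\dots,x^{(R)}$ are disjoint sets of variables. Both $f$ and $F$ are real on their tori, and by (ii) they have the same distribution.

If they are constant, then all pole groups are trivial. Otherwise both are centered, and Theorem 2.2 gives
$$\sum_r\operatorname{rank}\Gamma(s_r)=\dim F=\dim f\leqslant\operatorname{rank}\Gamma.$$
Multiplication maps the free abelian group $\Gamma(s_1)\times\dots\times\Gamma(s_R)$ onto $\Gamma$. By the inequality its kernel has rank zero, and is therefore trivial. This is (iii). ∎

*Remark 1.* For finite sums $\sum_lc_le^{\mathrm i\omega_lt}$ in continuous time, the real frequencies always generate a torsion-free group, and the same proof applies without a nonresonance assumption. Such sums are independent iff the rational spans of their frequencies form a direct sum.

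*Remark 2.* Theorem 2.2 also shows that the amplitude distribution of a real nonresonant undamped signal determines the rank of its pole group, that is, its number of fundamental frequencies.

### 3.3. Roots of unity

Now let $s_1,\dots,s_R$ be arbitrary undamped signals, and let $P$ be the number of roots of unity in $\Gamma$. Define the polyphase components
$$s_{r,p}(n)=s_r(Pn+p),\qquad0\leqslant p<P.$$
Their poles lie in the torsion-free group $\{z^P:z\in\Gamma\}$, so they are nonresonant. Let $\mu_{r,p}$ be the distribution of $s_{r,p}$.

**Theorem 3.2.** *Undamped signals $s_1,\dots,s_R$ are independent iff both of the following conditions hold.*

(a) *For every $p$, the groups $\Gamma(s_{1,p}),\dots,\Gamma(s_{R,p})$ form a direct product.*

(b) *For $p$ uniformly distributed on $\{0,\dots,P-1\}$, the $R$ finite-valued random variables $p\mapsto\mu_{r,p}$ are independent.*

*Proof.* Let $\mu_p$ be the joint distribution of $s_{1,p},\dots,s_{R,p}$. Independence of the signals means that
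$$\frac1P\sum_p\mu_p=\frac1{P^R}\sum_{p_1,\dots,p_R}\mu_{1,p_1}\otimes\dots\otimes\mu_{R,p_R}. \tag{3.2}$$
Every measure in these sums is the distribution of an $R$-tuple of Laurent polynomials on a torus. By Theorem 2.8, equation (3.2) holds iff each such measure has the same total weight on both sides. This forces every $\mu_p$ to be a product measure, which by Theorem 3.1 is condition (a). Under (a) we have $\mu_p=\mu_{1,p}\otimes\dots\otimes\mu_{R,p}$, and equality of the weights is condition (b). ∎

In the examples, $\pi,\theta_1,\theta_2,\dots$ are linearly independent over $\mathbb Q$.

*Example 1.* Let $(s_1(n),s_2(n))$ equal $(\cos\theta_1n,\cos\theta_2n)$ for even $n$ and $(\cos\theta_2n,\cos\theta_1n)$ for odd $n$. Here $P=2$, condition (a) holds, and all $\mu_{r,p}$ are equal. The signals are therefore independent. Yet they have the same eight poles $\pm e^{\pm\mathrm i\theta_1},\pm e^{\pm\mathrm i\theta_2}$. Their sum has only four poles, so (C1) fails.

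## 4. Exponential polynomials

Section 4.1 defines independence for signals with damped terms and polynomial amplitudes. Section 4.2 reduces it to the undamped case.

### 4.1. Source model

Let $s_r$ be a nonzero exponential polynomial whose largest poles have modulus one. (For any other modulus, the signal divided by its maximum on a long window is close to zero on most of that window.) Let $D_r$ be the largest degree of a polynomial attached to a pole on the unit circle. Then
$$s_r(n)=n^{D_r}\big(\hat s_r(n)+o(1)\big),$$
where $\hat s_r$ is a nonzero undamped signal, the *leading part* of $s_r$.

For $|z|=1$, the average $N^{-1}\sum_{n<N}(n/N)^kz^n$ tends to $1/(k+1)$ if $z=1$ and to zero otherwise. Hence the empirical distribution of the normalized samples $(s_r(n)/N^{D_r})_{r}$, $n<N$, converges to the distribution of
$$(u^{D_1}\hat s_1,\dots,u^{D_R}\hat s_R),$$
where $u$ is uniform on $[0,1]$ and independent of $(\hat s_1,\dots,\hat s_R)$. We call the $s_r$ *independent* if this limit is a product measure. For undamped signals this is Definition 1.2.

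### 4.2. Independence

**Theorem 4.1.** *Exponential polynomials $s_1,\dots,s_R$ whose largest poles have modulus one are independent iff at most one $D_r$ is positive and the leading parts $\hat s_1,\dots,\hat s_R$ are independent.*

*Proof.* Sufficiency is clear. For the converse, let $b=(b_1,b_1',\dots,b_R,b_R')\in\mathbb N^{2R}$ and put
$$v_r=\hat s_r^{\,b_r}\,\overline{\hat s_r}^{\,b_r'},\qquad m(b)=\mathrm E[v_1\cdots v_R],\qquad m_r(b)=\mathrm E[v_r],\qquad k_r=(b_r+b_r')D_r.$$
Independence of the $s_r$ gives
$$m(b)\prod_r(1+k_r)=\Big(1+\sum_rk_r\Big)\prod_rm_r(b)\qquad\text{for all }b. \tag{4.1}$$

Suppose that $e=m(b)-\prod_rm_r(b)\neq0$ for some $b$. Each of these moments is an average, over the $P$ polyphase components of the leading parts, of moments of tuples of Laurent polynomials. Apply Lemma 2.7 with $a=0$, including $1/P$ among the given numbers. It yields $\varphi(m(qb))=\varphi(m(b))$, and likewise for each $m_r$. When $b$ is replaced by $qb$ in (4.1), all $k_r$ become zero in $\mathbb F_q$. Thus $\varphi(e)=0$, a contradiction. The leading parts are therefore independent.

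Now take all entries of $b$ equal to one. Then $m(b)=\prod_r\mathrm E[|\hat s_r|^2]>0$, and (4.1) becomes $\prod_r(1+2D_r)=1+2\sum_rD_r$. So at most one $D_r$ is positive. ∎

Theorems 3.2 and 4.1 together give the classification announced in section 1.3.

## 5. Blind separation and tensor decomposition

Section 5.1 shows that independent nonresonant sources satisfy the conditions of [5]. Section 5.2 gives a uniqueness result that also covers a single channel.

### 5.1. Uniqueness

**Theorem 5.1.** *Let the sources be nonconstant, undamped, nonresonant, and pairwise independent. Let $I,J\geqslant\sum_rL_r$, which is possible as soon as $N\geqslant2\sum_rL_r-1$.*

(a) *If the sources have zero mean and the mixing vectors are nonzero and pairwise nonproportional, then (1.1) is essentially unique and can be computed from a GEVD.*

(b) *If the sources are real, with arbitrary means, then (C1) holds. Hence (1.1) is essentially unique when the mixing vectors are linearly independent.*

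*Proof.* By Theorem 3.1, two sources can share only the pole $1$. Zero-mean sources do not have this pole, so (a) follows from Theorem 1.4(a).

In (b), each source has a pole $z\neq1$. By nonresonance $z\neq-1$, so $\bar z$ is a second such pole. Let $w_r\neq0\neq w_{r'}$ with $r\neq r'$. Poles other than $1$ cannot cancel in $\sum_jw_js_j$. This signal therefore has at least $(L_r-1)+2$ poles, and its Hankel matrix has rank greater than $L_r$. ∎

Part (a) allows any number of sources with two channels. The converse of the theorem fails: $\cos\theta_1n$ and $\cos2\theta_1n$ have no common pole, but are dependent. For zero-mean nonresonant sources, the hypothesis of Theorem 1.4(a) is thus strictly weaker than that of ICA.

*Remark 3.* Example 1 shows that nonresonance is needed. For independent resonant sources, Theorem 3.2(a) provides a remedy. For fixed $p$, the signals $s_{r,p}(n+1)-s_{r,p}(n)$ have no common poles. Given enough samples and nonzero, pairwise nonproportional mixing vectors, Theorem 1.4(a) therefore applies to the differenced polyphase components of $\mathbf y$. A source is absent from all of them only if it has period $P$. Periodic sources are a true exception: the sequences with repeating blocks $(1,1,-1,-1)$ and $(1,-1,-1,1)$ are independent, although both have the poles $\pm\mathrm i$ and no others.

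### 5.2. Arbitrary mixing vectors

Call a nonzero, zero-mean, undamped signal *indecomposable* if it is not the sum of two nonzero, zero-mean, undamped signals that are nonresonant and independent.

**Theorem 5.2.** *Suppose that*
$$\sum_{r=1}^R\mathbf m_rs_r(n)=\sum_{j=1}^{\tilde R}\tilde{\mathbf m}_j\tilde s_j(n),\qquad0\leqslant n<2L,$$
*with nonzero mixing vectors in $\mathbb C^K$, $K\geqslant1$. On each side, let the sources be indecomposable, nonresonant, and independent, with at most $L$ poles in total. Then both sides consist of the same terms, up to their order.*

*Proof.* The difference of the two sides has at most $2L$ poles and vanishes at $2L$ consecutive points. Hence it vanishes identically. By Theorem 3.1, the pole sets $Z_r$ of the $s_r$ partition the set of poles of the mixture, and so do the pole sets $\tilde Z_j$ of the $\tilde s_j$.

Suppose that $Z_r$ meets $\tilde Z_j$ without being contained in it. Split $s_r$ into the part with poles in $\tilde Z_j$ and the remainder. Their pole groups lie in $\Gamma(\tilde s_j)$ and in $\prod_{j'\neq j}\Gamma(\tilde s_{j'})$, respectively. By Theorem 3.1 these two groups intersect trivially, and so the two parts are independent. This contradicts the indecomposability of $s_r$.

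By symmetry the two partitions coincide. Each term is the part of the mixture that belongs to one block of the partition. ∎

*Example 2.* The scalar signal
$$\big(\cos\theta_1n+\cos2\theta_1n\big)+\big(\cos\theta_2n+\cos\theta_3n+\cos(\theta_2+\theta_3)n\big)$$
splits in exactly one way into indecomposable, nonresonant, independent sources, as indicated by the parentheses.

## 6. Cumulants of finite order

Algebraic ICA methods use cumulants up to some order $Q$. For two real signals, the cross-cumulants up to order $Q$ vanish iff
$$\mathrm E[s_1^as_2^b]=\mathrm E[s_1^a]\,\mathrm E[s_2^b]\qquad\text{for all }a+b\leqslant Q. \tag{6.1}$$
We show that a finite order excludes common poles, and that this order must grow with the number of poles.

**Theorem 6.1.** *For every $L$ there is an integer $Q(L)$ with the following property. If two real nonresonant undamped signals have at most $L$ poles each and satisfy (6.1) with $Q=Q(L)$, then they have no common pole other than $1$.*

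*Proof.* Suppose that there is a counterexample for every $Q$. We subtract the means and pass to a subsequence in which the numbers of poles are fixed. The counterexamples then take the form
$$s_r(n)=\sum_{l\in A_r}\big(c_lz_l^n+\bar c_lz_l^{-n}\big),\qquad r=1,2.$$
Here $A_1\ni1$ and $A_2\ni B$ form a fixed partition of $\{1,\dots,B\}$. The $c_l\neq0$ and the $z_l$ depend on $Q$. Within each $A_r$ the numbers $z_l^{\pm1}$ are distinct, and $z_1=z_B$.

Let $\Lambda_Q=\{k\in\mathbb Z^B:z^k=1\}$. By a diagonal argument we may assume that each $k$ lies in $\Lambda_Q$ either for all large $Q$ or for no large $Q$. The vectors of the first kind form a subgroup $\Lambda$. By nonresonance $\mathbb Z^B/\Lambda$ is torsion-free, and we identify it with $\mathbb Z^d$. Let $\alpha_l$ be the image of the $l$th unit vector. Within each $A_r$ the vectors $\pm\alpha_l$ are distinct and nonzero, and $\alpha_1=\alpha_B$. Put
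$$f_r=\sum_{l\in A_r}\big(c_lx^{\alpha_l}+c_l'x^{-\alpha_l}\big),$$
where for the moment $c_l,c_l'$ are indeterminates. By Hilbert's basis theorem, the polynomial equations
$$\langle f_1^af_2^b\rangle=\langle f_1^a\rangle\langle f_2^b\rangle,\qquad a,b\geqslant0, \tag{6.2}$$
all follow from those with $a+b\leqslant Q_0$, for some $Q_0$.

For large $Q\geqslant Q_0$, the groups $\Lambda_Q$ and $\Lambda$ contain the same vectors of $\ell^1$-norm at most $Q_0$. Substitute the coefficients of such a counterexample in $f_1,f_2$, with $c_l'=\bar c_l$. The moments of $(f_1,f_2)$ and $(s_1,s_2)$ then agree up to order $Q_0$. Hence all equations (6.2) hold.

Choose multiplicatively independent $\zeta_1,\dots,\zeta_d$ on the unit circle. Through (3.1), $f_1$ and $f_2$ define independent nonresonant signals with the common pole $\zeta^{\alpha_1}\neq1$. This contradicts Theorem 3.1. ∎

**Theorem 6.2.** *For every $Q\geqslant4$ there are two real, zero-mean, nonresonant undamped sources that have nonzero fourth cumulants and satisfy (6.1), but that have common poles and violate (C1).*

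*Proof.* Let $g_0$ be a step function on the circle whose distribution is the $Q$-point Gauss quadrature rule for the standard normal law. Its first $Q$ moments are those of that law. Consider the continuously differentiable map
$$\Phi(g)=\Big(\int g,\ \int g^2,\ \dots,\ \int g^Q\Big)$$
on the real space $L^Q(\mathbb T)$. Its derivative at $g_0$ is onto, because $1,g_0,\dots,g_0^{Q-1}$ are linearly independent.

Real trigonometric polynomials are dense. The derivative is therefore invertible on some $Q$-dimensional space of them. By the implicit function theorem, every function close to $g_0$ can be corrected by an element of this space so that $\Phi$ takes the value $\Phi(g_0)$. Starting from a trigonometric polynomial, we obtain a trigonometric polynomial $g$ with mean zero, variance one, and cumulants $\kappa_3=\dots=\kappa_Q=0$. Let it have $\ell\geqslant2$ nonzero Fourier coefficients. Define
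$$s_1(n)=g(\theta_1n)+g(\theta_2n)+\cos\theta_3n,\qquad s_2(n)=g(\theta_1n)-g(\theta_2n)+\cos\theta_4n.$$

The four building blocks are independent. The cumulant of $a\geqslant1$ copies of $s_1$ and $b\geqslant1$ copies of $s_2$ is thus $(1+(-1)^b)\kappa_{a+b}$, which vanishes for $a+b\leqslant Q$. Both sources have fourth cumulant $-3/8$. Each has $2\ell+2$ poles, of which $2\ell$ are common. Their sum has $\ell+4\leqslant2\ell+2$ poles, so (C1) fails. ∎

For $Q=4$, fourth-order ICA identifies every invertible mixture of these two sources from its time averages [4], whereas the decomposition (1.1) is not essentially unique.

## 7. Conclusion

For nonresonant sums of undamped exponentials, statistical independence is an arithmetic property of the poles: it holds iff the pole groups form a direct product. The amplitudes and phases play no role. For zero-mean sources in this class, the hypothesis of ICA implies that of the Hankel tensor method, which then separates the sources exactly from finitely many samples. Roots of unity allow independent sources to share poles, and polyphase components account for all such cases. When the largest poles have modulus one, polynomial growth is compatible with independence in at most one source.

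Our results concern noise-free signals, and the proof of Theorem 6.1 gives no explicit value of $Q(L)$. Theorem 6.2 shows that $Q(L)$ is unbounded. Its rate of growth remains to be determined.

## References

[1] P. Belmans, S. Galkin, and S. Mukhopadhyay, *Can one hear the shape of a lattice random walk?*, preprint, arXiv:2610.08348, 2026.

[2] A. Bostan, A. Straub, and S. Yurkevich, *On the representability of sequences as constant terms*, J. Number Theory, 253 (2023); arXiv:2212.10116.

[3] T. Coates, A. M. Kasprzyk, and S. Veneziale, *Machine learning the dimension of a Fano variety*, Nature Commun., 14 (2023); arXiv:2309.05473.

[4] P. Comon, *Independent component analysis, a new concept?*, Signal Process., 36 (1994), pp. 287–314.

[5] L. De Lathauwer, *Blind separation of exponential polynomials and the decomposition of a tensor in rank-$(L_r,L_r,1)$ terms*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1451–1474.

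[6] P. Deligne, *Théorie de Hodge* II, Publ. Math. Inst. Hautes Études Sci., 40 (1971), pp. 5–57.

[7] I. Domanov and L. De Lathauwer, *Generic uniqueness of a structured matrix factorization and applications in blind source separation*, IEEE J. Sel. Topics Signal Process., 10 (2016), pp. 701–711.

[8] I. Domanov and L. De Lathauwer, *On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 747–803.

[9] J. J. Duistermaat and W. van der Kallen, *Constant terms in powers of a Laurent polynomial*, Indag. Math. (N.S.), 9 (1998), pp. 221–231.

[10] E. Forootan and J. Kusche, *Separation of deterministic signals using independent component analysis (ICA)*, Stud. Geophys. Geod., 57 (2013), pp. 17–26.

[11] N. Govindarajan, E. N. Epperly, and L. De Lathauwer, *$(L_r,L_r,1)$-decompositions, sparse component analysis, and the blind separation of sums of exponentials*, SIAM J. Matrix Anal. Appl., 43 (2022), pp. 912–938.

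[12] H. Hironaka, *Resolution of singularities of an algebraic variety over a field of characteristic zero* I, II, Ann. of Math. (2), 79 (1964), pp. 109–326.

[13] M. Kac, *Statistical Independence in Probability, Analysis and Number Theory*, Carus Math. Monogr. 12, Mathematical Association of America, 1959.

[14] A. M. Kagan, Yu. V. Linnik, and C. R. Rao, *Characterization Problems in Mathematical Statistics*, Wiley, New York, 1973.

[15] T. Kirimoto, T. Amishima, and A. Okamura, *Separation of mixtures of complex sinusoidal signals with independent component analysis*, IEICE Trans. Commun., E94-B (2011), pp. 215–221.

[16] W. Schmid, *Variation of Hodge structure: The singularities of the period mapping*, Invent. Math., 22 (1973), pp. 211–319.

[17] H. Steinhaus, *La courbe de Peano et les fonctions indépendantes*, C. R. Acad. Sci. Paris, 202 (1936), pp. 1961–1963.

[18] C. Voisin, *Hodge Theory and Complex Algebraic Geometry* I, Cambridge University Press, Cambridge, UK, 2002.
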